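# ON THE SHARP MINORITY RISK OF LINEAR MULTITASK REPRESENTATION LEARNING WITH GAUSSIAN INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multitask learning (MTL) fits one representation to $T$ tasks without knowing which of them form a minority. For linear representations, Li and Oymak showed that a narrow model sacrifices the minority, and bounded the minority risk of a well-specified model by a quantity that grows with $T$. We determine this risk for least-squares MTL. We assume Gaussian inputs of dimension $d\to\infty$, a fixed noise level, task vectors of joint rank $r=o(d)$ lying strictly inside the norm constraint, width $R\le(1-c)d$, and $N\gg R^2\log(dNT)$ samples per task. For $R<r$ we also assume an eigengap and $N\ge r$. A single formula then gives the risk of a group with its exact leading constant, up to an additive remainder in which $T$ appears only logarithmically. It applies to orthogonal groups, and to arbitrary groups when $r$ is bounded. It reveals a second source of unfairness, the label noise of the majority. For an isotropic, orthogonal minority with enough data to be learned alone, and $r\le R=o(d)$, the risk is $\min\{1,T/T_c\}+o(1)$ for an explicit $T_c$. When $T\gg T_c$, widening only lowers it to $1-R/d$, the value for a random subspace. For sub-Gaussian inputs with $N\gtrsim d+\log T$, $R\ge r$ and a loose enough norm constraint, we also replace $T$ by $T_{\min}+\sqrt{dT}$ in Li and Oymak's finite-sample bound, where $T_{\min}$ is the size of the minority.

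***Index Terms*—** multitask learning, fairness, over-parameterization, precise asymptotics, phase transition

## 1. INTRODUCTION

A shared representation lets many tasks pool their data. The training objective is an average, however, and a small average can hide a large error on a small group. Li and Oymak [1] studied this effect with $T_{\rm maj}$ majority and $T_{\min}$ minority tasks lying in orthogonal subspaces of dimensions $r_0$ and $r_1$. At width $R=r_0$ and with infinite data, they proved that the minority risk is at least $1-\kappa_1T_{\min}/T_{\rm maj}$, where $\kappa_1$ is a ratio of eigenvalues. At width $R=r_0+r_1$ and with $N\gtrsim d+\log T$, they proved

$$\mathcal R_{\min}\le\widetilde{\mathcal O}\Big(\sigma^2\,\frac{dR+TR}{NT_{\min}}\Big).\tag{1}$$

Both results are one-sided, and (1) becomes trivial as the majority grows. We therefore ask: *Can a large majority harm the minority even when the representation has room for both, and does more width repair the harm?* Our contributions are the following.

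- For Gaussian inputs and $N\gg R^2\log(dNT)$, under assumptions (A1)–(A3) below, Theorem 1 gives the group risks of every global minimizer up to a factor $1+o(1)$ and an explicit remainder. One formula covers narrow, well-specified and wide models. The sample size $N$ may be far smaller than $d$.
- In this setting, an isotropic, orthogonal minority with enough data is lost at $T_c=N^2T_{\min}^2/(\sigma^4r_1^2d)$ tasks, for every width $r\le R=o(d)$. Far beyond $T_c$, the learned representation serves it no better than a random subspace at any width $r\le R\le(1-c)d$ (Corollary 2).
- For the sub-Gaussian model of [1], with $R\ge r$ and a loose enough norm constraint, Theorem 2 replaces $T$ in (1) by $T_{\min}+\sqrt{dT}$. Theorem 1 shows that the term $\sqrt{dT}$ is attained.

### 1.1. Prior Art

**Multitask representation learning.** Bound (1) descends from Du et al. [2]; see [3, 4] for efficient methods. Closest to our work, Niu et al. [5] and Cai, Chakraborty and Kpotufe [6] obtain minimax rates for estimating a shared subspace of known dimension, and [6] treats rarely used directions. In the notation of Section 3, their squared rate contains a term of order $\theta_r^{-2}$. The scale $\sqrt{dT}$ is therefore already known, and in matrix denoising it appears in [7]. These results concern spectral estimators and hold up to constants or logarithms. The estimator of [5] is motivated by a heuristic replacement of least squares by an eigenvalue problem. Our Lemmas 1 and 3 justify such a replacement accurately enough to retain constants. Precise estimates for tasks sharing one design matrix appear in [8]. We know of no earlier constant-sharp group risk for the nonconvex estimator with many independent designs.

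**Fairness and model size.** Benefits of over-parameterization for minority groups and rare tasks are studied in [1, 9, 10]. We identify a limit on these benefits caused by label noise.

**Spiked random matrices.** Our threshold is of the type discovered in [11]. Singular vector overlaps are computed in [12], and in [13] for extreme aspect ratios. Losses on submatrices are treated in [14]. The measure $\mu_\theta$ below is the known spectral measure of a spiked Wigner matrix [15], and the tridiagonal view of spiked models is also established [16]. The MTL solution is not the eigenspace of a spiked matrix, so these results do not apply to it directly.

## 2. PROBLEM SETUP

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_j(\cdot)$ for the $j$th largest eigenvalue. The symbols $\lesssim$ and $O(\cdot)$ hide constants only, while $\widetilde{\mathcal O}$ also hides logarithms. Put $L=\log(dNT)$.

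Task $t\in[T]$ has $N$ samples $y_{ti}=\langle w_t^\star,x_{ti}\rangle+z_{ti}$. All inputs and noises are independent and centered. Inputs have covariance $I_d$ and sub-Gaussian norm $O(1)$. Noises have variance $\sigma^2>0$ and sub-Gaussian norm $O(\sigma)$. As in [1], the estimator is any global minimizer of

$$\sum_{t=1}^T\sum_{i=1}^N(y_{ti}-h_t^\top Bx_{ti})^2\quad\text{subject to}\quad B\in\mathbb R^{R\times d},\ BB^\top=I_R,\ \|h_t\|\le C.\tag{2}$$

A *group* is a deterministic nonempty set $\mathcal T\subseteq[T]$, unknown to the learner. Its excess test risk is

$$\mathcal R_{\mathcal T}=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\|\hat B^\top\hat h_t-w_t^\star\|^2 .$$

Let $r_{\mathcal T}=\max\{1,\dim\operatorname{span}(w^\star_t:t\in\mathcal T)\}$, and take an eigendecomposition

$$\sum_{t=1}^Tw_t^\star w_t^{\star\top}=\sum_{j=1}^r\lambda_ju_ju_j^\top,\qquad\lambda_1\ge\dots\ge\lambda_r>0.$$

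In the *two-group model* of [1], the tasks split into groups of sizes $T_{\rm maj}\ge T_{\min}$ lying in orthogonal subspaces of dimensions $r_0,r_1$. We denote the averages of $w_t^\star w_t^{\star\top}$ over the two groups, as operators on their subspaces, by $H_{\rm maj}$ and $H_{\min}$.

## 3. MAIN RESULTS

Consider a sequence of problems with $d\to\infty$. The quantities $\sigma$, $C$, $c\in(0,1)$ and the sub-Gaussian constants stay fixed. We assume:

- **(A1)** $x_{ti}\sim\mathcal N(0,I_d)$ and $\|w_t^\star\|\le(1-c)C$.
- **(A2)** $r=o(d)$, $1\le R\le(1-c)d$, $N\ge r$, and $N/(R^2L)\to\infty$.
- **(A3)** If $R<r$, then $\lambda_R\ge(1+c)\lambda_{R+1}$.

The imbalance and the condition number $\lambda_1/\lambda_r$ are otherwise unrestricted.

Let $\mu_0$ be the semicircle law on $[-2,2]$, and define $q_\rho\in[-2,2]$ by $\mu_0([q_\rho,2])=\rho$. Set

$$\Psi_\rho(\theta)=\int_{-2}^{q_\rho}\frac{\sqrt{4-x^2}}{2\pi(1-\theta x+\theta^2)}\,dx .$$

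Then $\Psi_0(\theta)=\min\{1,\theta^{-2}\}$ and $\Psi_\rho(0)=1-\rho$. Finally, let

$$\theta_j=\frac{N\lambda_j}{\sigma^2\sqrt{dT}},\qquad\psi_j=\begin{cases}\Psi_{R/d}(\theta_j),&j\le R,\\1,&j>R.\end{cases}$$

**Theorem 1.** *Assume (A1)–(A3). Suppose that the task vectors in $\mathcal T$ are orthogonal to all other task vectors, or that $r$ is bounded. Define*

$$\overline{\mathcal R}_{\mathcal T}=\frac{\sigma^2R}{N}+\sum_{j=1}^r\frac{\psi_j}{|\mathcal T|}\sum_{t\in\mathcal T}\langle u_j,w_t^\star\rangle^2 .$$

*Then every global minimizer of (2) satisfies*

$$\big|\mathcal R_{\mathcal T}-\overline{\mathcal R}_{\mathcal T}\big|=o_{\mathbb P}\Big(\overline{\mathcal R}_{\mathcal T}+\frac{\sigma^2r_{\mathcal T}\,dRL^2}{N|\mathcal T|}\Big).$$

The first term of $\overline{\mathcal R}_{\mathcal T}$ is the cost of fitting a head, and $\psi_j$ is the fraction of direction $u_j$ that the representation misses. We have $\mathcal R_{\mathcal T}/\overline{\mathcal R}_{\mathcal T}\to1$ in probability whenever the last term is $O(\overline{\mathcal R}_{\mathcal T})$. For example, $|\mathcal T|\ge r_{\mathcal T}dL^2$ suffices.

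### 3.1. Underparameterized Models

**Corollary 1.** *Take the two-group model with unit task vectors, $H_{\rm maj}\succ0$ and $R=r_0$. Assume (A1), (A2) and $NT_{\min}\ge rdRL^2$. Put $\kappa_1=\lambda_{\max}(H_{\min})/\lambda_{\min}(H_{\rm maj})$. If $\kappa_1T_{\min}/T_{\rm maj}\le1/(1+c)$, then $\mathcal R_{\rm maj}\to0$ and $\mathcal R_{\min}\to1$ in probability.*

The bounds of [1] give these limits for infinite data and a vanishing imbalance ratio. With infinite data, the Eckart–Young theorem shows that a constant ratio suffices. Corollary 1 establishes this for the empirical solution, including when $N\ll d$.

### 3.2. Overparameterized Models

**Corollary 2.** *Take the two-group model with $H_{\min}=I/r_1$ and $R\ge r$. Assume (A1), (A2) and $NT_{\min}\ge r_1dRL^2$. Then*

$$\mathcal R_{\min}=\Psi_{R/d}\big(\sqrt{T_c/T}\big)+o_{\mathbb P}(1),\qquad T_c=\frac{N^2T_{\min}^2}{\sigma^4r_1^2d}.$$

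*In particular, $\mathcal R_{\min}=\min\{1,T/T_c\}+o_{\mathbb P}(1)$ if $R=o(d)$, and $\mathcal R_{\min}=1-R/d+o_{\mathbb P}(1)$ if $T/T_c\to\infty$. Training the minority alone at width $r_1$ gives risk $o_{\mathbb P}(1)$.*

For $R=o(d)$, the minority risk thus rises linearly with $T$ until it equals the risk of predicting zero. The spare dimensions are spent on fitting the majority's noise. The experiments in [1] use noiseless labels, so they cannot show this effect.

Our last result is nonasymptotic and allows all the sub-Gaussian inputs of Section 2.

**Theorem 2.** *Let $r\le R\le d$, $\delta\in(0,1/2)$ and $C\ge2(\max_t\|w_t^\star\|+\sigma)$. Suppose $N\ge K(d+\log(T/\delta))$ for a large enough constant $K$. Put $D_\delta=dRL+\log(1/\delta)$. For each group $\mathcal T$, with probability at least $1-\delta$,*

$$\mathcal R_{\mathcal T}\lesssim\sigma^2\,\frac{R|\mathcal T|+D_\delta+\sqrt{RTD_\delta}}{N|\mathcal T|}.$$

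*The constants depend only on the sub-Gaussian constants.*

This bound is never worse than (1), up to logarithms. When $R\lesssim r_1$, it matches the bound for separate training, again up to logarithms, for $T\lesssim(d+T_{\min})^2/d$. Bound (1) does so only for $T\lesssim d+T_{\min}$.

The new term is attained. Apply Theorem 1 to the two-group model with $R=r\lesssim r_1$, $T\ge dR^2L^4$, and $\theta_j=1$ on all $r_1$ minority directions. The minority risk is then $(1+o_{\mathbb P}(1))\,\sigma^2(RT_{\min}+r_1\sqrt{dT})/(NT_{\min})$.

## 4. PROOFS

We first approximate the gradient of the objective, uniformly over subspaces, by that of an eigenvalue problem. Global optimality then makes the learned subspace an approximate leading eigenspace. This weak property is enough to determine the risk.

### 4.1. Preliminaries

We use Hoeffding's inequality for sub-Gaussian sums and the following facts.

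- **(F1)** [17] If $G\in\mathbb R^{k\times n}$ is standard Gaussian, then $\|GG^\top-nI\|\le2\sqrt n(\sqrt k+x)+(\sqrt k+x)^2$ with probability at least $1-2e^{-x^2/2}$. For independent isotropic sub-Gaussian columns, this holds up to a constant factor.
- **(F2)** (Hanson–Wright [18]) If $z$ has independent centered coordinates of sub-Gaussian norm $O(1)$, then $|z^\top Az-\mathbb Ez^\top Az|\lesssim\|A\|_F\sqrt x+\|A\|x$ with probability at least $1-2e^{-x}$.
- **(F3)** (Bernstein [19]) If independent variables obey $\sum_t\mathbb E|\Delta_t|^k\le k!\,bK^{k-2}/2$ for all $k\ge2$, then $|\sum_t(\Delta_t-\mathbb E\Delta_t)|\le\sqrt{2bx}+Kx$ with probability at least $1-2e^{-x}$.
- **(F4)** [20] If $G\in\mathbb R^{d\times T}$ is standard Gaussian and $d,T/d\to\infty$, the empirical spectral distribution of $(GG^\top-TI)/\sqrt{dT}$ converges to $\mu_0$ in probability.

Let $J_\theta$ act on $\ell^2$ by $J_\theta e_0=\theta e_0+e_1$ and $J_\theta e_n=e_{n-1}+e_{n+1}$ for $n\ge1$. Its spectral measure $\mu_\theta$ at the cyclic vector $e_0$ has Stieltjes transform $1/(z-\theta-\mathfrak m(z))$, where $\mathfrak m(z)=(z-\sqrt{z^2-4})/2$. Inversion shows that the density of $\mu_\theta$ is the integrand defining $\Psi$. There is one atom if $\theta>1$, of mass $1-\theta^{-2}$ at $\theta+1/\theta$, and none if $0\le\theta\le1$.

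Since $1-\theta x+\theta^2\ge1-x^2/4$, dominated convergence shows that

$$(1+\theta^2)\Psi_\rho(\theta)\ \text{ is continuous and positive on }[0,1-c]\times[0,\infty],\tag{3}$$

with value $1-\rho$ at $\theta=\infty$.

**Rescaling.** Divide labels and noises by $\sigma$. Let $X_t$ be the design matrix of task $t$, and put $A_t=X_t/\sqrt N$ and $\beta_t=\sqrt Nw_t^\star/\sigma$. Then $y_t=A_t\beta_t+z_t$ with unit noise variance. Let $M=[\beta_1,\dots,\beta_T]$, and let $M_{\mathcal T}$ consist of the columns in $\mathcal T$.

For an $R$-dimensional subspace $V$, write $P$ for its projector and $Q=I-P$. An *optimal predictor* $w_t$ minimizes $\|y_t-A_tw\|^2$ over $w\in V$ with $\|w\|\le K_0\sqrt N$, where $K_0=C/\sigma$. At the learned subspace $\hat V$,

$$\frac{N|\mathcal T|}{\sigma^2}\mathcal R_{\mathcal T}=\sum_{t\in\mathcal T}\|w_t-P\beta_t\|^2+\|QM_{\mathcal T}\|_F^2.\tag{4}$$

Assume (A1)–(A3) through Section 4.5. Let $g_t=X_t^\top z_t/\|z_t\|$, replacing $z_t/\|z_t\|$ by a fixed unit vector if $z_t=0$. Then $G=[g_1,\dots,g_T]$ is standard Gaussian and independent of the noise. Define

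$$\gamma=1-\frac RN,\qquad H=\frac{\gamma MM^\top}{\sqrt{dT}},\qquad W=\frac{GG^\top-TI}{\sqrt{dT}},\qquad S=H+W,$$

$$D=dRL,\qquad\tau^2=\frac D{\sqrt{dT}},\qquad\nu^2=\frac{R^2L}N\to0.$$

The nonzero eigenvalues of $H$ are $\gamma\theta_j$. By (3), replacing $\theta_j$ with $\gamma\theta_j$ changes each $\psi_j$ by a uniform factor $1+o(1)$. We therefore let $\theta_j$ denote the eigenvalues of $H$ from now on, with $\theta_j=0$ for $j>r$.

### 4.2. A Uniform Approximation

For unit vectors $v\in V$, $a\perp V$ and optimal predictors $w_t$, put

$$F(V,a,v)=\sum_t\langle A_ta,\,y_t-A_tw_t\rangle\langle v,w_t\rangle .$$

**Lemma 1.** *Fix a small enough $\varepsilon>0$. With probability tending to one, for all such $V,a,v$ and $(w_t)$,*

$$\big|F(V,a,v)/\sqrt{dT}-a^\top Sv\big|\lesssim\nu+\tau^2+\tau\|H^{1/2}Q\|+\tau\|H^{1/2}v\|,\tag{5}$$

$$\Big|\sum_{t\in\mathcal T}\|w_t-P\beta_t\|^2-R|\mathcal T|\Big|\le4\varepsilon\big(R|\mathcal T|+\|QM_{\mathcal T}\|_F^2\big)+O(D).\tag{6}$$

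*The implicit constants may depend on $\varepsilon$.*

*Proof.* First fix $V,a,v$, and identify $V$ with an orthonormal basis matrix whose first column is $v$. Call a bound *typical* if it fails with probability at most $e^{-KD}$, where $K$ can be any prescribed constant at the cost of the implicit constants. We omit $t$ when discussing one task.

Put $\beta^\perp=Q\beta$, $\tilde z=z+A\beta^\perp$ and $\Sigma=V^\top A^\top AV$. Let $\Pi$ project onto the range of $AV$. Unconstrained least squares gives the predictor $P\beta+V\zeta$ and the residual $(I-\Pi)\tilde z$, where $\zeta=\Sigma^{-1}V^\top A^\top\tilde z$. By Gaussianity, $AV$ is independent of $(Aa,A\beta^\perp,z)$.

*Step 1: bad tasks.* Let $E$ be an orthonormal basis of $V+\operatorname{span}(a,\beta)$. Call the task *good*, and denote this event by $\mathcal E$, if

$$\|E^\top A^\top AE-I\|\le\varepsilon,\qquad\|z\|\le2\sqrt N,\qquad\|E^\top A^\top z\|\le\varepsilon\sqrt N.$$

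Since $R=o(N)$, (F1) and (F2) give $\mathbb P(\mathcal E^c)\le e^{-c_1N}$ for a constant $c_1>0$. For a good task and small $\varepsilon$,

$$\|\zeta\|\le2\varepsilon(1+K_0)\sqrt N\le cK_0\sqrt N/2.$$

By (A1), the unconstrained predictor is then feasible with a margin, so it is the unique optimal predictor.

The probability of at least $k$ bad tasks is at most $T^ke^{-c_1Nk}\le e^{-c_1Nk/2}$. So typically there are $O(D/N)$ bad tasks.

Let $Z_t=N\|A_ta\|^2+\|y_t\|^2+\|\tilde z_t\|^2$. This is a sum of $N$ independent variables of sub-exponential norm $O(1)$, so $\mathbb Ee^{c_2Z_t}\le e^N$ for a constant $c_2>0$. Hence $\mathbb Ee^{(c_2Z_t-2N)_+}\le1+e^{-N}$. Independence and Markov's inequality show that typically $\sum_t(c_2Z_t-2N)_+\lesssim D$. Therefore

$$\sum_{t\text{ bad}}(Z_t+N)\lesssim D.\tag{7}$$

Since zero is feasible, $\|y_t-A_tw_t\|\le\|y_t\|$. Thus the $t$th summand of $F$ is $O(Z_t)$, and so is $\|\Pi_t\tilde z_t\|^2$. Both $\|w_t-P\beta_t\|^2$ and $|(a^\top\beta_t)(v^\top\beta_t)|$ are $O(N)$. By (7), bad tasks contribute $O(D)$ to each of the four corresponding sums.

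*Step 2: good tasks.* A good task contributes $(\gamma a^\top\beta+\xi)(v^\top\beta+\eta)$ to $F$. Here $\eta=\zeta_1$ and $\xi=\xi'+\xi''$, with

$$\xi'=\langle Aa,(I-\Pi)z\rangle,\qquad\xi''=\langle Aa,(I-\Pi)A\beta^\perp\rangle-\gamma a^\top\beta^\perp .$$

Condition on $AV$ with $\|\Sigma-I\|\le\varepsilon$. Then $\eta=\langle b,\tilde z\rangle$ for a vector $b$ in the range of $\Pi$ with $\|b\|^2\le2$. So $\eta$ is centered with sub-Gaussian norm $O(1)$. Given also $z$ and $\Pi A\beta^\perp$, the variable $\eta$ is fixed and $\xi$ is centered. Hence $\xi$, $\eta$ and $\xi\eta$ are all centered given $AV$, and they have bounded second moments. By Cauchy–Schwarz, their products with $1_{\mathcal E}$ have means $O(e^{-c_1N/2})$. These means contribute $o(1)$ to all sums below, because $N\gg L$.

The variable $\xi1_{\mathcal E}$ also has sub-Gaussian norm $O(1)$. Indeed, given $AV$ and $z$, the term $\xi'$ is Gaussian with variance at most $\|z\|^2/N$. The term $\xi''$ equals $\|\beta^\perp\|/N$ times a centered sum of $N-R$ independent products of two standard Gaussians. Its tail at $x$ is therefore at most $2\exp(-c_3\min\{x^2,x\sqrt N\})$, and $|\xi''|\lesssim\sqrt N$ on $\mathcal E$. Hoeffding's inequality gives, typically,

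$$\Big|\sum_{t\text{ good}}\big(\xi_t\,v^\top\beta_t+\gamma\eta_t\,a^\top\beta_t\big)\Big|\lesssim\sqrt D\big(\|M^\top v\|+\|M^\top Q\|\big)+1.\tag{8}$$

*Step 3: the product of the noise terms.* We have

$$\xi-a^\top A^\top z=\xi''-\langle Aa,\Pi z\rangle,$$

$$\eta-v^\top A^\top z=\big[(\Sigma^{-1}-I)V^\top A^\top z+\Sigma^{-1}V^\top A^\top A\beta^\perp\big]_1,$$

and $A^\top z=g\|z\|/\sqrt N$. By (F1) and (F2), each of $\|\Pi z\|/\sqrt N$, $\|\Sigma-I\|$ and $\|z\|/\sqrt N-1$ has $L^8$ norm $O(\sqrt{R/N})$. The two terms involving $\beta^\perp$, restricted to $\mathcal E$, have $L^8$ norm $O(\|\beta^\perp\|/\sqrt N)$. Conditioning as in Step 2, we find that $(\xi-a^\top g)1_{\mathcal E}$ and $(\eta-v^\top g)1_{\mathcal E}$ have $L^8$ norm $O\big(\sqrt{(R+\|\beta^\perp\|^2)/N}\big)$.

Consequently $\Delta=\xi\eta1_{\mathcal E}-(a^\top g)(v^\top g)$ satisfies $\|\Delta\|_{L^4}^2\lesssim(R+\|\beta^\perp\|^2)/N$. It has exponentially small mean and sub-exponential norm $O(1)$. For $k\ge2$,

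$$\mathbb E|\Delta|^k\le\|\Delta\|_{L^4}^2\big(\mathbb E|\Delta|^{2k-4}\big)^{1/2}\le\|\Delta\|_{L^4}^2(K_1k)^{k-2}$$

for a constant $K_1$. Also $\sum_t\|\beta_t^\perp\|^2/N\le\|M^\top Q\|^2$, because $r\le N$. So (F3) gives, typically,

$$\Big|\sum_t\Delta_t\Big|\lesssim\sqrt{DTR/N}+\sqrt D\|M^\top Q\|+D.\tag{9}$$

Combining (7)–(9), using $a^\top v=0$, and dividing by $\sqrt{dT}$ proves (5) at the fixed triple.

*Step 4: the heads.* For good tasks, $\|w-P\beta\|^2=\|\zeta\|^2$ is within a factor $1\pm2\varepsilon$ of $\zeta^\top\Sigma\zeta=\|\Pi\tilde z\|^2$. Conditionally on all $A_tV$, (F2) gives, typically,

$$\sum_{t\in\mathcal T}\|\Pi_t\tilde z_t\|^2=R|\mathcal T|+\frac RN\|QM_{\mathcal T}\|_F^2+O\big(\sqrt{R|\mathcal T|D}+D\big).$$

Together with (7), this proves (6) at the fixed triple, with $3\varepsilon$ in place of $4\varepsilon$.

*Step 5: uniformity.* The orthonormal frames $[V,a]$ have a net of mesh $(dNT)^{-K_2}$ and size $e^{O(K_2D)}$. All the typical bounds hold simultaneously on it. With probability tending to one, all $\|A_t\|$, $\|z_t\|$ and $\|g_t\|$ are at most $dNT$.

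Compare any frame with its nearest net point. For a task that is good at the net point, the Gram matrix stays above $I/2$ and the unconstrained predictor stays feasible. This predictor is Lipschitz in the frame, with constant polynomial in $dNT$. For the other tasks, the bounds following (7) apply to every optimal predictor. The remaining quantities, including $Z_t$, are also polynomially Lipschitz. For a large enough constant $K_2$, the additional error before normalization is at most one. ∎

### 4.3. The Noise Matrix

Let $W_{11},W_{12},W_{21},W_{22}$ be the blocks of $W$ for $U=\operatorname{span}(u_1,\dots,u_r)$ and $U^\perp$.

**Lemma 2.** *With probability tending to one, $\|W\|\le2+o(1)+O(\tau^2)$ and $\|W_{11}\|=o(1+\tau^2)$. If $\tau\to0$, then for each fixed polynomial $f$,*

$$\Big\|W_{12}f(W_{22})W_{21}-\Big(\int f\,d\mu_0\Big)I_U\Big\|\to0\quad\text{in probability.}\tag{10}$$

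*Proof.* The first claims follow from (F1) with $x=d^{1/4}$, since $\sqrt{d/T}\le\tau^2$ and $r=o(d)$.

Let $G_1,G_2$ be the independent components of $G$ in $U,U^\perp$. Then $W_{12}f(W_{22})W_{21}=G_1YG_1^\top$, where $Y=G_2^\top f(W_{22})G_2/(dT)$. If $\tau\to0$, then $T/d\to\infty$. So (F1) and (F4) give $\|Y\|\lesssim1/d$, $\|Y\|_F^2\lesssim1/d$ and $\operatorname{tr}Y\to\int f\,d\mu_0$.

Condition on $G_2$ and apply (F2) on a $1/4$-net of the unit sphere of $U$. The norm $\|G_1YG_1^\top-(\operatorname{tr}Y)I_U\|$ exceeds any fixed positive number with probability at most $2\cdot9^re^{-c_4d}\to0$. ∎

### 4.4. Consequences of Optimality

From here to the end of Section 4.5, $P$ and $Q$ refer to $\hat V$. Put $m=\|H^{1/2}Q\|$ and $s=1+\theta_{R+1}$. For a large enough constant $K$, define

$$\operatorname{err}(x)=K\big[(\nu+\tau^2+\tau m)\|x\|+\tau\|H^{1/2}x\|\big].$$

Since $\|H^{1/2}Px\|\le\|H^{1/2}x\|+m\|x\|$, we have $\operatorname{err}(Px)\le2\operatorname{err}(x)$.

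**Lemma 3.** *On the events of Lemmas 1 and 2:*

1. *$\|QSPx\|\le2\operatorname{err}(x)$ for every $x$.*
2. *$v^\top Sv\ge\lambda_R(S)-3\operatorname{err}(v)$ for every unit $v\in\hat V$.*
3. *$m^2\lesssim s+\tau^2$.*
4. *If $\tau^2=o(s)$, then $a^\top Sa\le\lambda_{R+1}(S)+o(s)$ uniformly over unit $a\perp\hat V$.*

*Proof.* Fix unit vectors $v\in\hat V$ and $a\perp\hat V$. Rotate their plane by an angle $\phi$, so that $v_\phi=v\cos\phi+a\sin\phi$ and $a_\phi=a\cos\phi-v\sin\phi$. Let $V_\phi$ be the rotated subspace and $\ell(\phi)$ its optimal total loss.

The function $\ell$ is Lipschitz. Rotating fixed optimal predictors gives a smooth upper bound on $\ell$ that touches it at $\phi$ and has derivative $-2F(V_\phi,a_\phi,v_\phi)$ there. Hence $\ell'=-2F$ almost everywhere. Global optimality gives

$$F(\hat V,a,v)=0,\qquad\int_0^{\pi/2}F(V_\phi,a_\phi,v_\phi)\,d\phi\le0.$$

Both $v_\phi$ and $V_\phi^\perp$ lie in $\hat V^\perp+\operatorname{span}(v)$, so the right side of (5) is $O(\nu+\tau^2+\tau m+\tau\|H^{1/2}v\|)$ along the path. The derivative of $v_\phi^\top Sv_\phi$ is $2a_\phi^\top Sv_\phi$. Thus

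$$|a^\top Sv|\le\operatorname{err}(v),\qquad a^\top Sa-v^\top Sv\le\operatorname{err}(v).$$

The first inequality gives part 1. For a unit vector $x=\alpha v+\alpha'a$, we have $|\alpha|\operatorname{err}(v)\le2\operatorname{err}(x)$. Expanding $x^\top Sx$ therefore gives

$$a^\top Sa-6\operatorname{err}(x)\le x^\top Sx\le v^\top Sv+3\operatorname{err}(v).\tag{11}$$

We now apply the Courant–Fischer theorem three times.

For part 2, choose a unit $x\in\hat V^\perp+\operatorname{span}(v)$ with $x^\top Sx\ge\lambda_R(S)$.

For part 3, take $a$ with $a^\top Ha=m^2$ and a unit $x\in\hat V+\operatorname{span}(a)$ with $x^\top Hx\le\theta_{R+1}$. Then (11) gives $m^2\lesssim s+\tau^2+\tau m$, which implies the claim.

For part 4, choose a unit $x\in\hat V+\operatorname{span}(a)$ with $x^\top Sx\le\lambda_{R+1}(S)$. Then $x^\top Hx\le\theta_{R+1}+2\|W\|\lesssim s$, so $\operatorname{err}(x)=o(s)$. ∎

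### 4.5. Proof of Theorem 1

Put $\omega_j^2=\psi_j+L\tau^2/\theta_j$. The main step is to show that

$$\max_{j,k\le r}\frac{|u_j^\top Qu_k-\psi_j1_{\{j=k\}}|}{\omega_j\omega_k}\to0\quad\text{in probability.}\tag{12}$$

Every subsequence has a further subsequence on which $R/d$, $s$, $\tau$, $\tau^2/s$ and $\theta_R$ converge in $[0,\infty]$. Thinning again, the conclusions of Lemmas 1 and 2 hold almost surely along it, for one fixed $\varepsilon$ and all monomials $f$. Fix such an outcome, any sequence of minimizers, and any sequences of indices $j,k$. It suffices to prove that the ratio in (12) vanishes along a further subsequence. We may assume that $\theta_j,\theta_k$ converge in $[0,\infty]$, and that $j=k$ always or never. Below, $i\in\{j,k\}$. Note that

$$\|Qu_i\|\le m/\sqrt{\theta_i}.\tag{13}$$

**Case 1: $s\lesssim\tau^2$.** Lemma 3 and (13) give $\|Qu_i\|^2\lesssim\tau^2/\theta_i=o(\omega_i^2)$. By (3) and the definition of $\psi_i$, also $\psi_i\lesssim s/\theta_i=o(\omega_i^2)$. This proves (12).

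In the remaining cases $\tau^2=o(s)$, so $m^2\lesssim s$. Put $p_i=W_{21}u_i$.

**Strong directions.** We claim that

$$Qu_i=-Qp_i/\theta_i+o(\omega_i)\qquad\text{if }i\le R\text{ and }\theta_i\to\infty.\tag{14}$$

Here $s\lesssim\theta_i$ and $\|W\|=o(\theta_i)$. Let $x=u_i+p_i/\theta_i$. Then $(S-\theta_i)x=W_{11}u_i+Wp_i/\theta_i$, and

$$(\theta_i-QSQ)Qx=QSPx-Q(S-\theta_i)x.$$

By Lemmas 2 and 3, the right side has norm $o(1)+O(\tau\sqrt{\theta_i})$. By (A3) and part 4 of Lemma 3, the operator $\theta_i-QSQ$ is bounded below by a positive constant times $\theta_i$. Therefore $\|Qx\|=o(1/\theta_i)+O(\tau/\sqrt{\theta_i})$. This is $o(\omega_i)$, because $\psi_i\gtrsim\theta_i^{-2}$ and $L\to\infty$.

**Case 2: $\tau^2=o(s)$ and $s\to\infty$.** Then $R<r=o(d)$. Let $U_R=[u_1,\dots,u_R]$ and $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_R)$. We have

$$QU_R=(QHQ)\,QU_R\,\Theta^{-1}+QHPU_R\Theta^{-1}.$$

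Since $\|W\|=o(s)$, Lemma 3 and (A3) give $\|QHQ\|\|\Theta^{-1}\|\le1/(1+c)+o(1)$. They also bound the last term by $o(s)/\theta_R+O(\tau/\sqrt{\theta_R})=o(1)$. Hence $\|QU_R\|\to0$. The two subspaces have equal dimension, so $\|P-U_RU_R^\top\|\to0$.

It follows that $Qu_i=u_i+o(1)$ for $i>R$, and that $Qp_i=p_i+o(\|p_i\|)$. Suppose first that $\tau\to0$. By (10), the $p_i$ are asymptotically orthonormal, and they are orthogonal to $U$. Also $\theta_i^2\psi_i\to1$ for $i\le R$. So (14) gives (12).

If instead $\tau$ is bounded below, then for $i\le R$ both $\|p_i\|/\theta_i$ and $\sqrt{\psi_i}$ are $O(\tau^2/\theta_i)=o(\omega_i)$. Again (14) gives (12).

**Case 3: $s$ is bounded and $\tau\to0$.** Let $\rho=\lim R/d$.

*A separating level.* We first find $q$ with

$$\limsup\lambda_{R+1}(S)\le q\le\liminf\lambda_R(S).\tag{15}$$

Fix $\vartheta>1$ and $z=\vartheta+1/\vartheta$, so that $\mathfrak m(z)=1/\vartheta$. Eventually $W_{22}-z\prec0$. By (10) and the Neumann series, the Schur complement of this block in $S-z$ is

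$$H|_U+W_{11}-z+W_{12}(z-W_{22})^{-1}W_{21}=H|_U-\vartheta+o(1).\tag{16}$$

The number of eigenvalues of $S$ above $z$ equals the number of positive eigenvalues of (16).

If $\lim\theta_{R+1}>1$, then $\rho=0$. By (A3), we can choose $\vartheta$ strictly between $\lim\theta_{R+1}$ and $\lim\theta_R$. Then $q=\vartheta+1/\vartheta$ satisfies (15).

Otherwise take $q=q_\rho$. By (F4) and Lemma 2, $\lambda_R(S)\ge\lambda_R(W)\to q_\rho$. If $\rho>0$, interlacing gives $\lambda_{R+1}(S)\le\lambda_{R+1-r}(W)\to q_\rho$. If $\rho=0$, applying (16) for every $\vartheta>1$ gives $\limsup\lambda_{R+1}(S)\le2$. So (15) holds.

For either choice, $\mu_0((-\infty,q))=1-\rho$. Moreover, if $\theta_i\to\bar\theta_i<\infty$, the description of $\mu_\theta$ in Section 4.1 gives

$$\mu_{\bar\theta_i}(\{q\})=0,\qquad\mu_{\bar\theta_i}((-\infty,q))=\lim\psi_i.\tag{17}$$

*A limiting operator.* Let $f_n$ be the orthonormal polynomials of $\mu_0$. They satisfy $f_{-1}=0$, $f_0=1$ and $xf_n=f_{n+1}+f_{n-1}$. Set

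$$p_{i,0}=u_i,\qquad p_{i,n}=f_{n-1}(W_{22})p_i\quad(n\ge1).$$

By (10), these vectors are asymptotically orthonormal. For $n\ge1$ we have $Hp_{i,n}=0$ exactly. Hence, for each fixed $n\ge1$,

$$Sp_{i,0}=\theta_ip_{i,0}+p_{i,1}+o(1),\qquad Sp_{i,n}=p_{i,n-1}+p_{i,n+1}+o(1).$$

If $\bar\theta_i<\infty$, attach to $i$ the chain $(p_{i,n})_{n\ge0}$ and the operator $J_{\bar\theta_i}$. If $\theta_i\to\infty$, attach the chain $(p_{i,n})_{n\ge1}$ and the operator $J_0$. In the latter case $i\le R$, and $Qu_i\to0$ by (13).

Let $J$ be the direct sum of the one or two attached operators. For finitely supported $x$, let $\Phi x\in\mathbb R^d$ be the corresponding combination of chain vectors. Then $\|H^{1/2}\Phi x\|=O(1)$, so $\operatorname{err}(\Phi x)\to0$. Also $S\Phi x=\Phi Jx+o(1)$, apart from bounded multiples of any omitted $u_i$. An omitted $u_i$ is asymptotically orthogonal to both $Q\Phi y$ and $P\Phi y$, so it does not affect the limits below.

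By a diagonal argument, along a further subsequence there is an operator $0\preceq\bar Q\preceq I$ with $\langle\Phi y,Q\Phi x\rangle\to\langle y,\bar Qx\rangle$ for all finitely supported $x,y$. Since $QS-SQ=QSP-PSQ$, part 1 of Lemma 3 gives $\bar QJ=J\bar Q$. Parts 1, 2 and 4 of that lemma, together with (15), give

$$\langle\Phi x,Q(S-q)\Phi x\rangle=\langle Q\Phi x,(S-q)Q\Phi x\rangle+o(1)\le o(1),$$

$$\langle\Phi x,P(S-q)\Phi x\rangle=\langle P\Phi x,(S-q)P\Phi x\rangle+o(1)\ge-o(1).$$

Thus $\bar Q(J-q)\preceq0$ and $(I-\bar Q)(J-q)\succeq0$.

On the spectral subspace $\{J>q\}$, the commuting operators $\bar Q$ and $J-q$ are both positive semidefinite. Their product must therefore vanish there, and so $\bar Q=0$ there. In the same way, $\bar Q=I$ on $\{J<q\}$. By (17) and cyclicity, $q$ is not an eigenvalue of $J$. We conclude that

$$\bar Q=1_{(-\infty,q)}(J).$$

This operator is block diagonal. Its entry at the first vector of a chain is $\lim\psi_i$ if $\bar\theta_i<\infty$, by (17). If $\theta_i\to\infty$, the entry is $1-\rho=\lim\theta_i^2\psi_i$. Using (14) for the latter indices proves (12).

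**Conclusion.** Let $\Omega_{jk}=u_j^\top M_{\mathcal T}M_{\mathcal T}^\top u_k$. Then

$$\|QM_{\mathcal T}\|_F^2=\sum_{j,k}\Omega_{jk}\,u_j^\top Qu_k,\qquad\Omega_{jj}\,\tau^2/\theta_j\le D/\gamma.$$

For an orthogonal group, choose the eigenbasis so that $\Omega$ is diagonal, with at most $r_{\mathcal T}$ nonzero entries. By (A3), this choice does not change $\overline{\mathcal R}_{\mathcal T}$. For bounded $r$, use $|\Omega_{jk}|\le\sqrt{\Omega_{jj}\Omega_{kk}}$. In both situations (12) yields

$$\|QM_{\mathcal T}\|_F^2=\sum_j\Omega_{jj}\psi_j+o_{\mathbb P}\Big(\sum_j\Omega_{jj}\psi_j+r_{\mathcal T}DL\Big).$$

Insert this and (6) into (4). Since $D=o(DL)$ and $\varepsilon$ is arbitrarily small, the theorem follows. ∎

### 4.6. Proofs of the Corollaries

In Corollary 1, the imbalance condition implies (A3), and the leading $R$ directions are exactly the majority's. So $\overline{\mathcal R}_{\min}=1+\sigma^2R/N\to1$. For the majority, $\psi_j\lesssim1/\theta_j$ and $T_{\rm maj}\ge T/2$ give $\overline{\mathcal R}_{\rm maj}\lesssim(R/N)(1+d/T)\to0$. The sample size condition makes both remainders $o_{\mathbb P}(1)$.

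In Corollary 2, every minority direction has $\lambda_j=T_{\min}/r_1$, so $N\lambda_j/(\sigma^2\sqrt{dT})=\sqrt{T_c/T}$. Theorem 1 gives the formula, and (3) gives its two special cases. For separate training, apply Theorem 1 to the minority alone and note that $T_{\min}/T_c\le\sigma^4/(NL^2)\to0$. ∎

### 4.7. Proof of Theorem 2

Keep the rescaling of Section 4.1. By (F1) and (F2), with probability at least $1-\delta/2$, all tasks satisfy $I/2\preceq A_t^\top A_t\preceq3I/2$ and $\|z_t\|^2\le2N$. On any subspace, the unconstrained predictor then has norm at most $\sqrt2\|y_t\|\le\sqrt3\|\beta_t\|+2\sqrt N$. So the norm constraint is inactive.

For a subspace $V$, let $\Pi_t$ project onto $A_tV$, and put $b_t=(I-\Pi_t)A_t\beta_t=(I-\Pi_t)A_tQ\beta_t$. The optimal loss on $V$ is

$$\sum_t\big(\|z_t\|^2+\|b_t\|^2+2\langle b_t,z_t\rangle-\|\Pi_tz_t\|^2\big).\tag{18}$$

Write $b^2=\sum_t\|b_t\|^2$, and note that $b^2\ge\|QM\|_F^2/2$.

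Let $n_t\in\mathbb R^r$ be the rows of the matrix of right singular vectors of $M$. Then $\sum_tn_tn_t^\top=I_r$, and $Q\beta_t=En_t$ for a matrix $E$ with $\|E\|_F=\|QM\|_F$. Hence

$$\sum_t\langle b_t,z_t\rangle=\langle E,\Xi(V)\rangle,\qquad\Xi(V)=\sum_tA_t^\top(I-\Pi_t)z_tn_t^\top.$$

Given well-conditioned designs and a fixed $V$, the matrix $\Xi(V)$ is a centered vector in dimension $dr\le dR$ with sub-Gaussian norm $O(1)$. Apply its tail bound and (F2) on a net of subspaces of mesh $(dNT)^{-O(1)}$ and size $e^{O(dRL)}$. Outside an event of probability $\delta/2$,

$$\|\Xi(V)\|_F\lesssim\sqrt{D_\delta},\qquad\Big|\sum_{t\in\mathcal I}\|\Pi_tz_t\|^2-R|\mathcal I|\Big|\lesssim\sqrt{R|\mathcal I|D_\delta}+D_\delta$$

for $\mathcal I\in\{\mathcal T,[T]\}$. These bounds extend to every $V$, because the $\Pi_t$ are Lipschitz in $V$ and $\|z_t\|^2\le2N$.

Compare (18) at $\hat V$ with its value at an $R$-dimensional subspace containing all $\beta_t$, where $b=0$. The two terms $RT$ cancel. This leaves $b^2\lesssim b\sqrt{D_\delta}+\sqrt{RTD_\delta}+D_\delta$, so $b^2\lesssim\sqrt{RTD_\delta}+D_\delta$.

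Finally, $A_t(w_t-\beta_t)=\Pi_tz_t-b_t$ is an orthogonal decomposition. Therefore

$$\sum_{t\in\mathcal T}\|w_t-\beta_t\|^2\le2\sum_{t\in\mathcal T}\|\Pi_tz_t\|^2+2b^2\lesssim R|\mathcal T|+D_\delta+\sqrt{RTD_\delta}.$$

Multiplying by $\sigma^2/(N|\mathcal T|)$ completes the proof. ∎

## 5. DISCUSSION

In our setting, least-squares MTL can fail a minority in two ways. A narrow representation gives its dimensions to the majority's signal, and sufficient width removes this problem. A wide representation may give its spare dimensions to the majority's noise. For this second problem, extra width changes the limiting risk in Corollary 2 only when it is a constant fraction of $d$.

Several restrictions remain. Theorem 1 is asymptotic, needs Gaussian inputs and $N\gg R^2L$, and does not identify risks smaller than its remainder. Both theorems need slack in the norm constraint, which [1] does not assume. Our lower bounds concern the estimator (2), so they do not rule out methods that detect and reweight the minority. Reaching $N\gg RL$ and treating nonlinear representations are natural next steps.
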